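# Hidden Shortcuts in PAC Reinforcement Learning: the Limits of Visitation-Dependent Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tirinzoni, Al-Marjani and Kaufmann bounded the sample complexity of the optimistic algorithm BPI-UCRL by a sum $\mathcal C_{\min}$ of inverse squared conditional return gaps, each divided by a *minimum* visitation probability. They conjectured that optimistic rules cannot avoid these probabilities. They also left open whether better exploration could replace them by *maximum* visitation probabilities, giving a smaller sum $\mathcal C_{\max}$. We prove that no algorithm attains $\mathcal C_{\max}$. On a family of two-state MDPs where $\mathcal C_{\max}$ is polynomially smaller than $\mathcal C_{\min}$, every high-probability guarantee needs $\Omega(\mathcal C_{\min}\log(1/\delta))$ episodes. We then determine how much can be gained. With $N$ reachable state-action-stage triplets and accuracy $\varepsilon$, the optimal coefficient of $\log(1/\delta)$ is $\min\{\mathcal C_{\min},\ \mathcal C_{\max}+\sqrt{N\mathcal C_{\max}/\varepsilon},\ N/\varepsilon^2\}$, up to horizon and logarithmic factors. The best bound in terms of $\mathcal C_{\max}$ alone is $\mathcal C_{\max}^{5/4}$. An efficient algorithm with no elimination rule attains both.

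## 1 Introduction

Consider an episodic Markov decision process (MDP) with $S$ states, horizon $H$ and initial state $s_1$. At stage $h$, state $s$ offers a known set $\mathcal A_h(s)$ of at most $A$ actions. Playing the *triplet* $x=(s,a,h)$ yields a reward in $[0,1]$ with mean $r(x)$ and a next state with law $P_x$. We write $P_xf=\sum_{s'}P_x(s')f(s')$. Policies are deterministic and Markov, and $V^\pi,V^\star,Q^\star$ are the usual value functions. The *value gaps* $\Delta(x)=V_h^\star(s)-Q^\star(x)$ satisfy

$$V^\star_h(s)-V^\pi_h(s)=\mathbb E^\pi\Big[\sum_{\ell=h}^H\Delta(s_\ell,a_\ell,\ell)\ \Big|\ s_h=s\Big].\tag{1}$$

Let $p^\pi(x)$ and $p_h^\pi(s)$ be the probabilities that $\pi$ visits $x$ and $(s,h)$. Let $\mathcal X$ be the set of triplets reachable by some policy, and $N=|\mathcal X|$. For $x\in\mathcal X$, the smallest positive value of $p^\pi(x)$ is $p^{\min}(x)$ and the largest is $p^{\max}(x)$.

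In probably approximately correct reinforcement learning (PAC RL), an algorithm receives $\varepsilon,\delta\in(0,1)$ and explores adaptively, possibly at random. It stops after $\tau$ episodes and recommends a policy $\widehat\pi$. It is *$(\varepsilon,\delta)$-PAC* if, on every MDP, it stops with $V_1^{\widehat\pi}(s_1)<V_1^\star(s_1)-\varepsilon$ with probability at most $\delta$. A *sample complexity bound* is a bound on $\tau$ that holds with probability at least $1-\delta$.

Tirinzoni et al. (2023) introduced the *conditional return gap*

$$\widetilde\Delta(x)=\min_{\pi:\,p^\pi(x)>0}\ \max_{(s,h):\,p_h^\pi(s)>0}\big(V_h^\star(s)-V_h^\pi(s)\big)\ \ge\ \Delta(x).$$

With $g(x)=\max\{\widetilde\Delta(x),\varepsilon\}$, define

$$\mathcal C_{\min}=\sum_{x\in\mathcal X}\frac1{p^{\min}(x)g(x)^2},\qquad \mathcal C_{\max}=\sum_{x\in\mathcal X}\frac1{p^{\max}(x)g(x)^2}.$$

They proved that BPI-UCRL (Kaufmann et al., 2021) has sample complexity $\widetilde O(H^4\mathcal C_{\min}(\log(1/\delta)+S))$. The MOCA algorithm of Wagenmaker et al. (2022) scales with $p^{\max}$ instead. However, it uses value gaps and pays an additive term $\mathrm{poly}(S,A,H,\log\frac1\varepsilon,\log\frac1\delta)/\varepsilon$. Tirinzoni et al. conjectured that optimistic rules cannot improve on $p^{\min}$, and left open how to obtain the best of the two bounds.

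Later algorithms have finer leading terms, but also carry additive terms (Wagenmaker and Jamieson, 2022; Al-Marjani et al., 2023a; Narang et al., 2024). Kone and Jamieson (2026) study exact identification for small $\delta$. The lower bounds we know do not exclude a sample complexity of order $\mathcal C_{\max}$. That of Wagenmaker et al. (2022) concerns low-regret rules. Those of Tirinzoni et al. (2022), Al-Marjani et al. (2023b) and Narang et al. (2024) hold on one fixed MDP, so they also apply to an algorithm that has been told how to navigate it.

**Contributions.** Our main result, Theorem 1, shows that the dependence on $p^{\min}$ can be forced on *every* algorithm, even when $p^{\max}$ is much larger. The good route to a state may be as expensive to find as the bad route is to use. Unless the search succeeds with probability $1-\delta$, it does not improve the bound, so this cost multiplies $\log(1/\delta)$.

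Our second result is an algorithm that matches this lower bound (Theorems 2 and 3). Up to horizon and logarithmic factors, the best bound in terms of $N$, $\mathcal C_{\max}$, $\mathcal C_{\min}$ and $\varepsilon$ has leading term $\Psi(N,\mathcal C_{\max},\mathcal C_{\min})\log(1/\delta)$, where

$$\Psi(N,B,C)=\min\Big\{C,\ \max\big\{B,\sqrt{NB/\varepsilon}\big\},\ N/\varepsilon^2\Big\}.$$

It follows that the smallest attainable power of $\mathcal C_{\max}$ is $5/4$. If value gaps replace conditional return gaps, the smallest power is $6/5$ (Corollary 2).

## 2 A Lower Bound for All Algorithms

We first describe the instances. Fix integers $L\ge2$ and $J,K\ge1$, and positive reals $p,q,d$ with

$$p\le q\le\tfrac12,\qquad d\le\tfrac14,\qquad pd\ge4\varepsilon,\qquad R:=p^{-1/(2^L-1)}\ge2.\tag{2}$$

Set

$$w_h=R^{\,1-2^{h-1}},\qquad \gamma_h=\frac{2\varepsilon}{Lw_h}.$$

Then $w_1=1$, $w_{h+1}=w_h^2/R$ and $w_{L+1}=p$. Also $\gamma_h\le\varepsilon/p<1$ for $h\le L$.

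The MDP $\mathcal M_j$, for $j\in[J]$, has horizon $L+1$ and two states, the *ledge* and the *ground*. Episodes start on the ledge. The actions are as follows.

- **Safe action.** It is available everywhere and leads to the ground. It pays $1$ at stages $h\le L$ and $1/2$ at stage $L+1$.
- **Climb.** It is available on the ledge at stages $h\le L$ and pays $1-\gamma_h$. The agent stays on the ledge with probability $w_{h+1}/w_h$ and otherwise falls to the ground.
- **$J$ doors.** They are available on the ground at stage $L$ and pay $0$. Door $j$ leads to the ledge with probability $q$. In all other cases the agent stays on the ground.
- **$K$ arms.** They are available on the ledge at stage $L+1$ and pay Bernoulli rewards of mean $1/2-d$.

The arms can thus be reached by climbing, with probability $p$, or through door $j$, with probability $q$. The MDPs $\mathcal M_j$ differ only in the labels of the doors.

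**Theorem 1.** *Assume (2) and let $E=L^3R/\varepsilon^2$. Each $\mathcal M_j$ has $N=J+K+3L+1$ and*

$$\mathcal C_{\min}\le2\Big(\frac K{pd^2}+J+E\Big),\qquad \mathcal C_{\max}\le2\Big(\frac K{qd^2}+J+E\Big).\tag{3}$$

*Let $T_0=\min\{J/q,\ K/(pd^2)\}$. For $\delta\le1/32$, every $(\varepsilon,\delta)$-PAC algorithm satisfies*

$$\frac1J\sum_{j=1}^J\mathbb P_{\mathcal M_j}(\tau>t)\ge\frac12e^{-2t/T_0}\qquad\text{for all }0\le t\le\frac{T_0}{64}\log\frac1\delta.\tag{4}$$

*In particular, $\tau>\frac{T_0}{64}\log\frac1\delta$ with probability greater than $\delta$ on some $\mathcal M_j$, and $\mathbb E[\tau]\ge T_0/70$ on some $\mathcal M_j$.*

Three stages already separate the two complexities.

**Corollary 1.** *Let $k\ge16$ be an integer and $\varepsilon=k^{-2}$. There is a family of MDPs with $S=2$, $H=3$, $\mathcal C_{\min}\le4k^6$ and $\mathcal C_{\max}\le50k^5$ with the following property. For every $\delta\le1/32$, every sample complexity bound of an $(\varepsilon,\delta)$-PAC algorithm is at least $k^6\log(1/\delta)/64$ on some member of the family.*

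*Proof.* Take $L=2$, $d=1/4$, $p=16/k^2$, $q=1/k$, $K=k^4$ and $J=k^5$. Then $T_0=k^6$, $R\le k^{2/3}$ and $E\le8k^5$. ∎

We comment on these statements before proving Theorem 1.

**The dependence on $p^{\min}$.** On this family, the bound of Tirinzoni et al. (2023) is optimal among all algorithms, up to a constant factor as $\delta\to0$. Even a partial improvement fails. If $p^{\min}$ is replaced by $(p^{\min})^\theta(p^{\max})^{1-\theta}$ with $0\le\theta<1$, Hölder's inequality bounds the resulting sum by $\mathcal C_{\min}^\theta\mathcal C_{\max}^{1-\theta}=O(k^{5+\theta})$, which is too small. The family does not depend on $\delta$, so no additive term of order $o(\log(1/\delta))$ can compensate.

**Comparison to earlier constructions.** The contrast between a rare route and a direct route comes from Wagenmaker et al. (2022, Figure 1). There the direct route is easy to find, and only low-regret rules suffer. Hiding a useful action among useless ones is a standard device, which Wagenmaker and Foster (2023) use to show that an optimal allocation can be costly to learn.

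The doubly exponential climb is specific to conditional return gaps. If an optimal policy could reach the last ledge, that state would add about $1/(q\varepsilon^2)$ to $\mathcal C_{\max}$. In our instances each step of the climb costs only $2\varepsilon/L$ in expectation, so the arms cannot be ignored. Conditionally on being reached, however, the steps become more and more costly, which keeps $\mathcal C_{\max}$ small.

**Action sets.** We let action sets depend on the state, as in the hard instance of Tirinzoni et al. (2023). To have two actions everywhere, take $J$ and $K$ to be powers of two. Replace the choice of a door by a zero-reward action that enters a deterministic binary tree whose leaf actions are the doors. Place the arms at the leaves of a second tree. Other trajectories wait in place, the added stages pay $1$, the final rewards are paid last, and single actions are duplicated.

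The two trees have $O(J)$ and $O(K)$ triplets, which satisfy the gap and visitation bounds proved below for doors and arms. Waiting multiplies $E$ by $O(\log(2JK))$, and the proof of (4) is unchanged. This version has $O(J+K)$ states and horizon $L+O(\log(2JK))$.

### 2.1 Proof of Theorem 1

**Step 0: the complexities.** Both states have the same optimal value at each stage. The value gaps are therefore $0$ for safe actions, $\gamma_h$ for climbing, $1$ for doors and $d$ for arms.

A policy that reaches the ledge at stage $h+1$ must climb at stage $h$ or use a door. Hence every triplet there has $\widetilde\Delta\ge\gamma_h$.

At a stage $2\le h\le L$, any policy is on the ledge with probability $0$ or $w_h\le1/2$. At stage $L+1$, any policy is on the ground with probability at least $(1-q)/2\ge1/4$. The last ledge has $p^{\min}\ge\min\{p,q/2\}\ge p/2$ and $p^{\max}\ge q$. The contributions to $\mathcal C_{\min}$ are thus at most:

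- $(2+4L)/\varepsilon^2$ for the two initial triplets and the $L$ safe triplets on the ground;
- $2/(w_{h+1}\gamma_h^2)=L^2R/(2\varepsilon^2)$ for the non-arm triplets on the ledge at stage $h+1$, for each $h\in[L]$;
- $2J$ for the doors and $2K/(pd^2)$ for the arms.

Since $2+4L\le L^3R$, the first bound in (3) follows. In $\mathcal C_{\max}$, the arms contribute at most $K/(qd^2)$ and no other term increases.

**Step 1: without a shortcut the algorithm is slow.** Rounding $t$ down, we may assume it is an integer. After stopping, let the algorithm play safe actions, so that $t$ episodes are always observed.

Let $\mathcal M_0$ be the MDP in which every door leads to the ground, and let $\mathbb P_0$ be its law. An episode in $\mathcal M_0$ reaches the arms with probability at most $p$. So some arm is pulled at most $pt/K$ times in expectation during the first $t$ episodes. Let $\mathcal M'$, with law $\mathbb P'$, be $\mathcal M_0$ with the mean of that arm raised to $1/2+d$.

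Call a policy a *climber* if it climbs at all stages $1,\dots,L$. In $\mathcal M_0$ a climber loses at least $\sum_hw_h\gamma_h=2\varepsilon$. In $\mathcal M'$ a non-climber never reaches the arms and has value at most $L+1/2$. The best climber there has value

$$L+\tfrac12-2\varepsilon+pd\ge L+\tfrac12+2\varepsilon.$$

Therefore the event $F=\{\tau\le t,\ \widehat\pi\text{ is not a climber}\}$ satisfies $\mathbb P'(F)\le\delta$ and $\mathbb P_0(\tau\le t)\le\mathbb P_0(F)+\delta$.

Write $\mathrm{kl}$ for the Bernoulli divergence. We have $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$ and $\mathrm{kl}(\frac12-d,\frac12+d)=2d\log\frac{1+2d}{1-2d}\le16d^2$. The chain rule and data processing give

$$\mathbb P_0(F)\log\frac1\delta-\log2\ \le\ \mathrm{kl}\big(\mathbb P_0(F),\mathbb P'(F)\big)\ \le\ \frac{16d^2pt}K\ \le\ \frac14\log\frac1\delta.$$

As $\delta\le1/32$, this yields $\mathbb P_0(F)\le\frac14+\frac15$. Hence $\mathbb P_0(\tau>t)\ge1/2$.

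**Step 2: the shortcut can stay hidden.** Let $n_j$ be the number of tries of door $j$ in the first $t$ episodes, so that $\sum_jn_j\le t$. On histories in which no door has led to the ledge, the likelihood ratio of $\mathcal M_j$ to $\mathcal M_0$ is $(1-q)^{n_j}$. By the inequality of arithmetic and geometric means,

$$\frac1J\sum_j\mathbb P_{\mathcal M_j}(\tau>t)\ \ge\ \mathbb E_0\Big[\mathbb 1\{\tau>t\}\,\frac1J\sum_j(1-q)^{n_j}\Big]\ \ge\ \frac12(1-q)^{t/J}.$$

Since $1-q\ge e^{-2q}$ and $q/J\le1/T_0$, this proves (4). At the largest allowed $t$, the right side of (4) is $\delta^{1/32}/2>\delta$. Taking $t=T_0/32$ gives the bound on the expectation. ∎

## 3 The Target-and-Reach Algorithm

The analysis of Tirinzoni et al. (2023) charges each episode to a *target*, the most uncertain triplet that the optimistic policy can visit. Our algorithm draws a target at random and spends half of its episodes trying to reach it. It keeps the stopping and recommendation rules of BPI-UCRL.

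Let $n^t(x)$, $\widehat r^t(x)$ and $\widehat P^t_x$ be the count, empirical mean reward and empirical transition law after $t$ episodes. Define

$$\iota=\log\frac{3SAH}\delta,\qquad \beta(n)=\iota+S\log(e(1+n)),\qquad u^t(x)=\min\Big\{1,\sqrt{\beta(n^t(x))/n^t(x)}\Big\}.$$

For an unvisited triplet, set $u^t(x)=1$, $\widehat r^t(x)=0$ and $\widehat P^t_x=0$. We omit $t$ when it is fixed. For $x=(s,a,h)$, let $b(x)=(H-h+1)u(x)$ and

$$\begin{aligned}\overline Q(x)&=\min\{H-h+1,\ \widehat r(x)+b(x)+\widehat P_x\overline V_{h+1}\},\\ \underline Q(x)&=\max\{0,\ \widehat r(x)-b(x)+\widehat P_x\underline V_{h+1}\}.\end{aligned}$$

Here $\overline V_h$ and $\underline V_h$ are the maxima of these quantities over actions, and both vanish at stage $H+1$. Let $\pi^t$ be greedy for $\overline Q^t$.

**Targets.** Simulate $\pi^t$ from $s_1$ in the empirical model. On arriving at a triplet $x$, halt with probability $u(x)$, and otherwise move according to $\widehat P_x$. Let $\widehat\omega(x)$ be the probability of arriving at $x$. The target distribution is the law of the halting place, given that a halt occurs:

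$$\widehat\lambda^t(x)=\frac{\widehat\omega(x)u(x)}{\widehat Z},\qquad \widehat Z=\sum_x\widehat\omega(x)u(x)>0.$$

**Reaching a target.** For $y=(s^\circ,a^\circ,\ell)$, let $U_\ell(s)=\mathbb 1\{s=s^\circ\}$. For $h<\ell$, let

$$U_h(s)=\max_{a\in\mathcal A_h(s)}\min\Big\{1,\Big(\sqrt{\widehat P_{(s,a,h)}U_{h+1}}+u(s,a,h)\Big)^2\Big\}.$$

The policy $\rho^{t,y}$ plays a maximizing action before stage $\ell$ and plays $a^\circ$ at $(s^\circ,\ell)$. Its other choices are arbitrary.

Target-and-Reach consists of three rules.

- **Sampling.** In episode $t+1$, play $\pi^t$ with probability $1/2$. Otherwise draw $y\sim\widehat\lambda^t$ and play $\rho^{t,y}$.
- **Stopping.** Stop at the first $t$ with $\overline V_1^t(s_1)-\underline V_1^t(s_1)\le\varepsilon$.
- **Recommendation.** Return a policy that is greedy for $\underline Q^\tau$.

Each episode takes $O(S^2AH)$ operations.

## 4 An Instance-dependent Analysis of Target-and-Reach

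For $\mathcal Y\subseteq\mathcal X$, define

$$\Gamma(\mathcal Y)=\frac{HN}{\min_{y\in\mathcal Y}p^{\max}(y)}+\sum_{y\in\mathcal Y}\frac{H^4}{p^{\max}(y)g(y)^2}+\sum_{x\in\mathcal X\setminus\mathcal Y}\frac{H^4}{g(x)\max\{p^{\min}(x)g(x),H\varepsilon\}},$$

where the first term is zero if $\mathcal Y$ is empty. The first term pays for finding good routes to the triplets of $\mathcal Y$, and the second for using them. The third pays for leaving the other triplets to the optimistic policy. The algorithm competes with the best such split.

**Theorem 2.** *Let $\Gamma^\star=\min_{\mathcal Y}\Gamma(\mathcal Y)$. With probability at least $1-\delta$, Target-and-Reach returns an $\varepsilon$-optimal policy after*

$$\tau\le c\,\Gamma^\star\log(e\Gamma^\star)\big(\iota+S\log(eS\Gamma^\star\iota)\big)$$

*episodes, where $c$ is a universal constant. Moreover,*

$$\Gamma^\star\le\min\Big\{H^4\mathcal C_{\min},\ \ H^4\mathcal C_{\max}+2H^{5/2}\sqrt{N\mathcal C_{\max}/\varepsilon},\ \ H^3N/\varepsilon^2\Big\}.\tag{5}$$

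**Comparison to BPI-UCRL and MOCA.** The first term of (5) recovers the bound of Tirinzoni et al. (2023) up to a logarithmic factor. The second is at most $2H^4\mathcal C_{\max}+HN/\varepsilon$. So conditional return gaps can be combined with $p^{\max}$ if an additive term like MOCA's is allowed. By Corollary 1, some additional term is necessary.

**Comparison to Theorem 1.** On $\mathcal M_j$, putting the arms in $\mathcal Y$ costs about $J/q$ for the search, while leaving them out costs about $K/(pd^2)$. These are the two terms of $T_0$. The last sum in $\Gamma$ also explains the condition $pd\ge4\varepsilon$: the bound stops growing once $p^{\min}g$ falls below $H\varepsilon$.

**Related techniques.** Reaching states by optimistic planning is common in reward-free exploration and coverage (Jin et al., 2020; Tarbouriech et al., 2021; Al-Marjani et al., 2023a). Discarding bonuses that are small relative to a gap is the clipping idea of Simchowitz and Jamieson (2019) and Dann et al. (2021). Terms of order $1/(\varepsilon\cdot\mathrm{gap})$ appear in Wagenmaker et al. (2022). Our new ingredient is Lemma 1, a fractional form of the target argument that serves both kinds of episode at once.

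### 4.1 Proof of Theorem 2

The lemmas used here are proved in Appendix A. Given the first $t$ episodes, the next one visits $x$ with probability

$$\mu^t(x)=\tfrac12p^{\pi^t}(x)+\tfrac12\sum_y\widehat\lambda^t(y)\,p^{\rho^{t,y}}(x).$$

Let $\overline n^t(x)=\sum_{i<t}\mu^i(x)$. Let $\mathcal E$ be the event that, for all $t$ and $x$,

$$|\widehat r^t(x)-r(x)|\le u^t(x),\qquad n^t(x)\,\mathrm{KL}(\widehat P^t_x,P_x)\le\beta(n^t(x)),\qquad n^t(x)\ge\tfrac12\overline n^t(x)-\iota.$$

The middle condition is void when $n^t(x)=0$. By Lemma 3, $\mathbb P(\mathcal E)\ge1-\delta$, and on $\mathcal E$ the recommendation is $\varepsilon$-optimal. We work on $\mathcal E$.

Call $x$ *unresolved* at time $t$ if $u^t(x)>g(x)/(16H^2)$, and let $I^t(x)$ be the indicator of this condition.

**Lemma 1.** *On $\mathcal E$, for each $t<\tau$ there is a probability distribution $\lambda^t$ on $\mathcal X$ such that*

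1. *$\lambda^t(x)\le2\widehat\lambda^t(x)$ for all $x$;*
2. *$\lambda^t(x)\le p^{\pi^t}(x)\min\{1/p^{\min}(x),\ 4Hu^t(x)/\varepsilon\}$ for all $x$;*
3. *$\sum_x\lambda^t(x)I^t(x)\ge1/2$.*

**Lemma 2.** *On $\mathcal E$, for all $t$ and $y\in\mathcal X$, the policy $\rho=\rho^{t,y}$ satisfies*

$$p^{\max}(y)\le3p^\rho(y)+24H\sum_xp^\rho(x)u^t(x)^2.$$

Fix an integer $1\le T\le\tau$ and write $\beta=\beta(T)$. Let $Y(x)=\sum_{t<T}\lambda^t(x)I^t(x)$. Item 3 of Lemma 1 gives

$$T\le2\sum_{x\in\mathcal X}Y(x).\tag{6}$$

**Three sums.** Let $t<T$. If $\overline n^t(x)\ge4\beta$, then $n^t(x)\ge\overline n^t(x)/4$. Since $u^t\le1$ and $\overline n^{t+1}\le\overline n^t+1\le\overline n^t+\beta$, in all cases

$$u^t(x)^2\le\frac{4\beta}{\max\{\overline n^t(x),4\beta\}}\le\frac{6\beta}{\beta+\overline n^{t+1}(x)}.$$

In particular, $I^t(x)=1$ implies $\overline n^{t+1}(x)\le m(x):=1536H^4\beta/g(x)^2$.

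For any non-increasing $\phi\ge0$, we have $\sum_{t<T}\mu^t(x)\phi(\overline n^{t+1}(x))\le\int_0^T\phi$. It follows that

$$\sum_{t<T}\mu^t(x)I^t(x)\le m(x),\qquad \sum_{t<T}\mu^t(x)u^t(x)I^t(x)\le2\sqrt{6\beta m(x)}=\frac{192H^2\beta}{g(x)},\tag{7}$$

$$\sum_{t<T}\mu^t(x)u^t(x)^2\le6\beta\log(1+T/\beta).\tag{8}$$

**Triplets outside $\mathcal Y$.** Item 2 of Lemma 1, the inequality $p^{\pi^t}\le2\mu^t$ and (7) give

$$Y(x)\le\min\Big\{\frac{2m(x)}{p^{\min}(x)},\ \frac{1536H^3\beta}{\varepsilon g(x)}\Big\}\le\frac{3072H^4\beta}{g(x)\max\{p^{\min}(x)g(x),H\varepsilon\}}.$$

**Triplets in $\mathcal Y$.** Let $q=\min_{y\in\mathcal Y}p^{\max}(y)$. Item 1 of Lemma 1 and Lemma 2 give, for $y\in\mathcal Y$,

$$\lambda^t(y)\le\frac{6\,\widehat\lambda^t(y)p^{\rho^{t,y}}(y)}{p^{\max}(y)}+\frac{48H}q\sum_x\widehat\lambda^t(y)p^{\rho^{t,y}}(x)u^t(x)^2.$$

Multiply by $I^t(y)$, sum over $t$ and $y$, and use $\sum_y\widehat\lambda^t(y)p^{\rho^{t,y}}(x)\le2\mu^t(x)$. By (7) and (8),

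$$\sum_{y\in\mathcal Y}Y(y)\le12\sum_{y\in\mathcal Y}\frac{m(y)}{p^{\max}(y)}+\frac{576HN\beta}q\log(1+T/\beta).$$

The search cost is thus paid once for all targets together.

**Solving for $T$.** Substituting both bounds in (6), with the best $\mathcal Y$, gives

$$T/\beta\le36864\,\Gamma^\star\log(e+T/\beta).$$

We have $\Gamma^\star\ge1$, because an optimal first action has $g=\varepsilon$. Hence $T\le D\beta(T)$ for some $D=O(\Gamma^\star\log(e\Gamma^\star))$. Using $\log(e(1+T))\le2\sqrt T$, we get $T\le D^2(\iota+2S)^2$. Inserting this in $\beta(T)$ gives the stated bound for every integer $T\le\tau$, and therefore for $\tau$.

**Proof of (5).** The choice $\mathcal Y=\emptyset$ gives the first and third terms. For the second, fix $q>0$ and take $\mathcal Y=\{y:p^{\max}(y)\ge q\}$. Since $g\le H$, each $x\notin\mathcal Y$ satisfies $1/g(x)\le qH/(p^{\max}(x)g(x)^2)$. So

$$\Gamma(\mathcal Y)\le\frac{HN}q+H^4\mathcal C_{\max}+\frac{qH^4\mathcal C_{\max}}\varepsilon.$$

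Optimizing over $q$ concludes the proof. ∎

## 5 On the Best of Both Bounds

By (5), $\Gamma^\star\le3H^4\Psi(N,\mathcal C_{\max},\mathcal C_{\min})$. Every MDP satisfies

$$\max\{N/H^2,\ 1/\varepsilon^2\}\le\mathcal C_{\max}\le\mathcal C_{\min}.\tag{9}$$

The next theorem, proved in Appendix B, shows that $\Psi$ is optimal over essentially this whole range.

**Theorem 3.** *Let $\varepsilon\le1/16$, $\delta\le1/32$ and $\kappa=\log_2\log_2(1/\varepsilon)$. Let $N_0\ge1$ be an integer and let $\max\{N_0,\kappa^3/\varepsilon^2\}\le B\le C$. For every $(\varepsilon,\delta)$-PAC algorithm there is an MDP with*

$$S\le2,\qquad H\le\kappa+1,\qquad N\le3N_0,\qquad \mathcal C_{\max}\le22B,\qquad \mathcal C_{\min}\le22C$$

*on which $\tau>2^{-15}\Psi(N_0,B,C)\log(1/\delta)$ with probability greater than $\delta$.*

Up to horizon and logarithmic factors, $\mathcal C_{\max}$ is therefore attainable when $N\le1/\varepsilon$. For larger $N$, the worst-case overhead is $\min\{\sqrt{N\varepsilon},1/\sqrt\varepsilon\}$, which peaks at $N^{1/4}$.

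We can also ask for bounds that involve a single complexity measure. Let $\mathcal C_{\rm val}\ge\mathcal C_{\max}$ be defined like $\mathcal C_{\max}$, with $\Delta$ in place of $\widetilde\Delta$. Call an exponent $a$ *attainable* for a measure $\mathcal C$ if, for some function $f$, some PAC algorithm has the sample complexity bound $f(S,H)\,\mathcal C^a\,\mathrm{polylog}(A,\mathcal C,1/\varepsilon,1/\delta)$ on all MDPs.

**Corollary 2.** *The smallest attainable exponent is $5/4$ for $\mathcal C_{\max}$ and $6/5$ for $\mathcal C_{\rm val}$.*

*Proof.* We start with the upper bounds. By (5) and (9),

$$\Gamma^\star\le H^4\mathcal C_{\max}(1+2\varepsilon^{-1/2})\le3H^4\mathcal C_{\max}^{5/4}.$$

Every reachable state has an action with zero value gap, and $p^{\max}(s,a,h)$ does not depend on $a$. Hence $p^{\max}(x)\ge1/(\varepsilon^2\mathcal C_{\rm val})$ for all $x\in\mathcal X$. Taking $\mathcal Y=\mathcal X$ gives $\Gamma^\star\le H^4\mathcal C_{\rm val}(1+\varepsilon^2\mathcal C_{\rm val})$. Since

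$$\min\{\varepsilon^{-1/2},\ \varepsilon^2\mathcal C_{\rm val}\}\le(\varepsilon^{-1/2})^{4/5}(\varepsilon^2\mathcal C_{\rm val})^{1/5}=\mathcal C_{\rm val}^{1/5},$$

we obtain $\Gamma^\star\le3H^4\mathcal C_{\rm val}^{6/5}$.

For the lower bounds, fix $\delta=1/32$ and $L$, and let $k\to\infty$. Apply Theorem 1 with $\varepsilon=k^{-2}$, $d=1/4$, $p=16/k^2$, $q=1/k$, $K=k^3$ and $J=k^4$. Then $T_0=k^5$ and $\mathcal C_{\max}=O(L^3k^{4+2/(2^L-1)})$. Any exponent attainable for $\mathcal C_{\max}$ therefore satisfies

$$a\ge\frac5{4+2/(2^L-1)}.$$

This holds for every $L$, so $a\ge5/4$.

Finally, consider the family of Corollary 1. The arms contribute at most $16k^5$ to $\mathcal C_{\rm val}$, and the doors contribute $k^5$. Each of the other seven triplets has $p^{\max}\ge1/k$ and contributes at most $k^5$. Thus $\mathcal C_{\rm val}\le24k^5$ while $T_0=k^6$, which forces $a\ge6/5$. ∎

## 6 Discussion

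Minimum visitation probabilities had been attributed to the greedy nature of optimism. We showed that they can be forced on every algorithm, and we determined how far better exploration can reduce their effect. The obstruction needs $N\gg1/\varepsilon$, and Theorem 2 shows that it disappears otherwise.

Our bounds match in the coefficient of $\log(1/\delta)$ up to logarithmic factors and a factor $H^4$. We have not determined the optimal power of $H$, nor whether the term proportional to $S$ in Theorem 2 can be removed.

A further question concerns covering several triplets in the same episode. The minimum flow with demands $1/g^2$ is at most $\mathcal C_{\max}$ (Al-Marjani et al., 2023a), so no exponent below $5/4$ is attainable for it either. Our algorithm pursues one target at a time, and we do not know whether (5) holds with this flow in place of $\mathcal C_{\max}$.

## Appendix A. Proofs of Section 4

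### A.1 Concentration and correctness

Let $P^\wedge_x(s')=\min\{P_x(s'),\widehat P_x(s')\}$. This is a sub-probability kernel.

**Lemma 3.** *We have $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, at all times, every triplet $x$ and every function $f$ with values in $[0,v]$ satisfy*

$$|\widehat P_xf-P_xf|\le v\,u(x),\qquad \widehat P_xf\le P_x^\wedge f+v\,u(x),\qquad \Big|\sqrt{\widehat P_xf}-\sqrt{P_xf}\Big|\le\sqrt v\,u(x).\tag{10}$$

*Moreover, $0\le\underline V_h\le V_h^{\widehat\pi}\le V_h^\star\le\overline V_h\le H-h+1$ whenever $\widehat\pi$ is greedy for $\underline Q$.*

*Proof.* Let $\delta'=\delta/(3SAH)$ and fix $x$. Each of the three conditions in $\mathcal E$ fails with probability at most $\delta'$.

- For rewards, Hoeffding's inequality and a union bound over the count give failure probability at most $\sum_{n\ge1}2e^{-2\beta(n)}\le\delta'$.
- For transitions, the case $S=1$ is trivial. Otherwise we use Proposition 1 of Jonsson et al. (2020). It states that the empirical laws $\widehat P_n$ of independent draws from a law $P$ on $S$ points satisfy, with probability at least $1-\delta'$ and for all $n\ge1$,
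$$n\,\mathrm{KL}(\widehat P_n,P)\le\log(1/\delta')+(S-1)\log\big(e(1+n/(S-1))\big).$$
The right side is at most $\beta(n)$.
- For counts, we use Lemma F.4 of Dann et al. (2017). It states that adapted Bernoulli variables $X_i$ with conditional means $\mu_i$ satisfy $\sum_{i\le n}X_i\ge\frac12\sum_{i\le n}\mu_i-\log(1/\delta')$ for all $n$, with probability at least $1-\delta'$.

A union bound gives $\mathbb P(\mathcal E)\ge1-\delta$.

If $u(x)=1$, then (10) is trivial. Otherwise $\mathrm{KL}(\widehat P_x,P_x)\le u(x)^2$. By Pinsker's inequality the total variation distance is at most $u(x)$, which gives the first two claims. The third follows from the Euclidean triangle inequality and the standard bound

$$\sum_{s'}\Big(\sqrt{\widehat P_x(s')}-\sqrt{P_x(s')}\Big)^2\le\mathrm{KL}(\widehat P_x,P_x).$$

For $x$ at stage $h$ and $f$ with values in $[0,H-h]$, we now have

$$|\widehat r(x)+\widehat P_xf-r(x)-P_xf|\le b(x).\tag{11}$$

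Suppose the claimed ordering holds at stage $h+1$. Apply (11) with $f=\overline V_{h+1}$ and with $f=\underline V_{h+1}$. This gives $\overline Q(x)\ge Q^\star(x)$ and $\underline Q(x)\le r(x)+P_xV_{h+1}^{\widehat\pi}$, so the ordering holds at stage $h$. ∎

### A.2 Conditional return gaps along a path

**Lemma 4.** *Let $x_1,\dots,x_h$ be the successive triplets of a path from $s_1$ whose transitions all have positive probability. Then $\widetilde\Delta(x_h)\le\sum_{\ell\le h}\Delta(x_\ell)$.*

*Proof.* Let $\pi$ play the action of $x_\ell$ at the state and stage of $x_\ell$, for each $\ell\le h$, and an action of zero value gap everywhere else. Then $p^\pi(x_h)>0$. From any state and stage, $\pi$ can incur positive value gaps only at $x_1,\dots,x_h$, and at each at most once. The claim follows from (1). ∎

### A.3 Proof of Lemma 1

Fix $t<\tau$ and write $\pi=\pi^t$. Consider the chain that starts at $s_1$, plays $\pi$ and moves with the sub-probability kernel $(1-u(x))P_x^\wedge$. It is killed with the remaining probability. Let $\omega(x)$ be its probability of arriving at $x$. Since $P^\wedge\le P$ and $P^\wedge\le\widehat P$, we have $\omega\le p^\pi$ and $\omega\le\widehat\omega$. Define

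$$Z=\sum_x\omega(x)u(x)>0,\qquad \lambda(x)=\omega(x)u(x)/Z.$$

In the recursions below, $x=(s,\pi_h(s),h)$. Induction over stages shows that, whenever $f_{H+1}=0$,

$$f_h(s)\le\alpha(x)+(1-u(x))P_x^\wedge f_{h+1}\ \text{ for all }s,h\quad\Longrightarrow\quad f_1(s_1)\le\sum_x\omega(x)\alpha(x).\tag{12}$$

Also, by (10), every $f$ with values in $[0,H]$ satisfies

$$\widehat P_xf\le(1-u(x))P_x^\wedge f+2Hu(x).\tag{13}$$

**Item 1.** Let $F_h(s)\in[0,1]$ be the probability that the simulation of Section 3 halts when started at $(s,h)$. By (10),

$$F_h(s)=u(x)+(1-u(x))\widehat P_xF_{h+1}\le2u(x)+(1-u(x))P_x^\wedge F_{h+1}.$$

Then (12) gives $\widehat Z=F_1(s_1)\le2Z$. Together with $\omega\le\widehat\omega$, this yields $\lambda\le2\widehat\lambda$.

**Item 2.** Let $W_h=\overline V_h-\underline V_h$, which takes values in $[0,H]$. Since $\pi$ is greedy for $\overline Q$, (13) gives

$$W_h(s)\le\overline Q(x)-\underline Q(x)\le2b(x)+\widehat P_xW_{h+1}\le4Hu(x)+(1-u(x))P_x^\wedge W_{h+1}.$$

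The algorithm has not stopped, so (12) implies

$$\varepsilon<W_1(s_1)\le4HZ.\tag{14}$$

Hence $\lambda(x)\le4Hp^\pi(x)u(x)/\varepsilon$. If $\lambda(x)>0$, then $p^\pi(x)\ge p^{\min}(x)$, so also $\lambda(x)\le1\le p^\pi(x)/p^{\min}(x)$.

**Item 3.** Let $G_h=\overline V_h-V_h^\star$, which also takes values in $[0,H]$. Apply (11) with $f=V_{h+1}^\star$, and then (13):

$$\begin{aligned}G_h(s)=\overline Q(x)-Q^\star(x)-\Delta(x)&\le2b(x)-\Delta(x)+\widehat P_xG_{h+1}\\&\le4Hu(x)-\Delta(x)+(1-u(x))P_x^\wedge G_{h+1}.\end{aligned}$$

Since $G_1(s_1)\ge0$, (12) gives $\sum_x\omega(x)\Delta(x)\le4HZ$.

The killed chain uses only transitions that have positive probability in the true MDP. Apply Lemma 4 to each of its trajectories that survives to stage $h$, and take expectations:

$$\sum_{x\text{ at stage }h}\omega(x)\widetilde\Delta(x)\le\sum_x\omega(x)\Delta(x)\le4HZ.$$

Now sum over stages and use $g\le\widetilde\Delta+\varepsilon$ and (14):

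$$\sum_x\omega(x)g(x)\le H(4HZ+\varepsilon)\le8H^2Z.$$

The triplets with $u(x)\le g(x)/(16H^2)$ therefore have total $\lambda$-mass at most $1/2$. ∎

### A.4 Proof of Lemma 2

Let $y=(s^\circ,a^\circ,\ell)$. The last inequality in (10) shows that, for $x$ at a stage $h<\ell$,

$$P_xU_{h+1}\le\min\Big\{1,\Big(\sqrt{\widehat P_xU_{h+1}}+u(x)\Big)^2\Big\}.$$

By backward induction, $U_h(s)$ is at least the largest probability of reaching $(s^\circ,\ell)$ from $(s,h)$. In particular, $U_1(s_1)\ge p^{\max}(y)$.

For $x=(s,\rho_h(s),h)$, the same inequality in the other direction gives

$$U_h(s)\le\Big(\sqrt{P_xU_{h+1}}+2u(x)\Big)^2\le\Big(1+\frac1H\Big)P_xU_{h+1}+8Hu(x)^2.$$

Here we used $(a+b)^2\le(1+1/H)a^2+(1+H)b^2$. Unroll this recursion along $\rho$. Since $\mathbb E^\rho[U_\ell(s_\ell)]=p^\rho(y)$ and $(1+1/H)^H\le3$, the lemma follows. ∎

## Appendix B. Proof of Theorem 3

Write $\Psi=\Psi(N_0,B,C)$.

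**Case $\Psi>128B$.** Here $\Psi^2\le N_0B/\varepsilon$. We apply Theorem 1 with

$$d=\frac14,\qquad J=N_0,\qquad q=\frac{16N_0}\Psi,\qquad p=\frac{16N_0B}{\Psi^2},\qquad K=\Big\lceil\frac{N_0B}\Psi\Big\rceil,$$

and with the largest $L$ such that $2^L-1\le\log_2(1/p)$.

Since $N_0\le B$, we have $q<1/8$ and $16\varepsilon\le p<q/128$. Thus $3\le L\le\kappa$. By the choice of $L$,

$$1\le\log_2R<\frac{2^{L+1}-1}{2^L-1}\le3.$$

So (2) holds and $E\le8\kappa^3/\varepsilon^2\le8B$.

Next, $N_0B/\Psi\ge\varepsilon\Psi\ge1$, so $K\le2N_0B/\Psi\le N_0$. It follows that

$$\Psi\le\frac K{pd^2}\le2\Psi\le2C,\qquad \frac K{qd^2}\le2B,\qquad \frac Jq=\frac\Psi{16}.$$

By (3), $\mathcal C_{\min}\le22C$ and $\mathcal C_{\max}\le22B$. Also $N_0\ge\varepsilon\Psi^2/B\ge\varepsilon B\ge\kappa^3\ge3L+1$, so $N\le3N_0$. Finally $T_0=\Psi/16$, and Theorem 1 gives the claim.

**Case $\Psi\le128B$.** A bandit suffices. Let $B'=\min\{B,N_0/\varepsilon^2\}$, so that $B'\ge\max\{N_0,\Psi/128\}$. Let

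$$d=\min\{1/4,\ 2\sqrt{N_0/B'}\}\ge2\varepsilon.$$

Take $H=1$, one safe action paying $1/2$, and $N_0$ Bernoulli arms of mean $1/2-d$. Then $N_0/d^2=\max\{16N_0,B'/4\}$ lies between $\Psi/512$ and $16B$. Hence

$$\mathcal C_{\min}=\mathcal C_{\max}=N_0/d^2+1/\varepsilon^2\le17B.$$

Only the safe action is $\varepsilon$-optimal, and it ceases to be so when any arm is raised to $1/2+d$. Step 1 of Section 2.1 therefore applies with $p=1$ and $K=N_0$, taking for $F$ the event that the algorithm recommends the safe action by time $t$. It gives $\mathbb P(\tau>t)\ge1/2$ for

$$t=\frac{N_0}{64d^2}\log\frac1\delta\ge2^{-15}\Psi\log\frac1\delta.\qquad∎$$
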